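\documentclass[a4paper,fleqn]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}

\newcommand{\aut}{\mathfrak{A}}
\newcommand{\baut}{\mathfrak{B}}
\newcommand{\taut}{\mathfrak{T}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\stree}{\mathrm{st}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\traces}{\mathit{traces}}
\newcommand{\dia}[1]{\langle #1\rangle}

\title{From VLDL to Tree Automata without Alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Weinert showed that the models of a formula~$\varphi$ of Visibly Linear Dynamic
Logic (VLDL), encoded as trees, are recognized by a Büchi tree automaton of
exponential size. This yields exponential-time algorithms for satisfiability and
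model checking. We give a short, self-contained proof that uses no alternating
automata. The tree automaton guesses which subformulas hold at each position and
verifies the guess by three equations between binary relations.

Over a fixed alphabet, the automaton has $2^{O(|\varphi|^2)}$ states. The
quadratic exponent is necessary if the alphabet has at least one call, one
return, and three local actions.
\end{abstract}

\section{Introduction}

Visibly Linear Dynamic Logic (VLDL)~\cite{WZ18} is a temporal logic for recursive
programs whose modalities are guarded by visibly pushdown automata.
Weinert~\cite{Weinert17} reduced its satisfiability and model checking problems
to the emptiness problem for Büchi tree automata. His main theorem states that
the stack trees of the models of a formula form the language of an effectively
constructible tree automaton of exponential size.

His proof passes through one-way alternating jumping automata (1-AJAs). The
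formula is put into negation normal form and translated inductively, with one
construction for diamonds and a dual one for boxes. Alternation is then removed
by a breakpoint construction that has to follow the copies of the automaton both
over and through each nested infix. A separate argument shows that the stack
trees form a regular set.

We give a direct proof, based on the following observation. A run of a guard may
end inside a procedure call, so it seems that one must consider, at every call,
both entering it and skipping it. If we let successful runs continue in a sink
state, however, then every matched call can be skipped. Each position~$i$ thus
has a \emph{single} successor~$i^+$, and the guards move from~$i$ to~$i^+$
according to a binary relation~$R_i$ on their states. A diamond holds at~$i$
exactly if some finite product $R_iR_{i^+}\cdots$ leads from the initial state
of its guard to its sink. Three local equations verify this for all diamonds at
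once: one computes the~$R_i$, one describes reachability, and one excludes claims
of reachability that are postponed forever. As they determine the exact truth
values, negation needs no treatment of its own.

\paragraph{Related Work}
The only other translation of VLDL into nondeterministic automata that we know of
is due to Weinert and Zimmermann~\cite{WZ18}. It also passes through 1-AJAs and
then invokes Bozzelli's translation of these into visibly pushdown
automata~\cite{Bozzelli07}.

The ingredients of our proof are classical. Guessing truth values and checking
eventualities separately is the method of Vardi and Wolper for temporal logics
with automata connectives~\cite{VW94}. Tableaux for the less expressive logics
CaRet~\cite{AEM04} and NWTL~\cite{AABEIL08} apply it to words with calls and
returns, and $i^+$ is a variant of the abstract successor of CaRet. Löding, Lutz,
and Serre~\cite{LLS07} treat visibly pushdown guards in branching time, where
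satisfiability is exponentially harder. Summary relations, stack trees, and the
simulation of visibly pushdown automata on these trees all appear in the work of
Alur and Madhusudan~\cite{AM04}. Section~\ref{sec:trees} is a version of that
simulation, with acceptance in the style of stair automata~\cite{LMS04}. Our
third equation is a form of the breakpoint idea of Miyano and
Hayashi~\cite{MH84}, which we need only along a single path. Finally, our lower
bound adapts the fooling-set method behind the $2^{\Omega(n^2)}$ bounds for
determinizing and complementing visibly pushdown automata~\cite{AM09,OS11}.

\paragraph{Our Contributions}
In Section~\ref{sec:trees} we show that local conditions on a word can be checked
on its stack tree. This one construction handles formulas, systems, and the
regularity of the set of stack trees.

In Section~\ref{sec:sat} we prove the main theorem, Theorem~\ref{thm:main}, with
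the bound $2^{O(|\varphi|^2)}$. As in~\cite{Weinert17}, the alphabet is fixed.
The bound is written $O(2^{|\varphi|})$ there and is used to mean ``exponential'':
the proof composes a translation of at least quadratic size with an exponential
one. Theorem~\ref{thm:lower} shows that, given a call, a return, and three local
actions, the literal bound $O(2^{|\varphi|})$ fails and ours is optimal up to the
constant in the exponent.

In Section~\ref{sec:mc} we derive the reduction for model checking. The
constructions and their correctness proofs use no outside result except König's
lemma.

\section{Preliminaries}

We compose binary relations from left to right, write composition as
juxtaposition, and denote the identity relation by~$\Id$.

\subsection{Visibly Pushdown Languages}

We fix a finite alphabet~$\Sigma$, partitioned into calls~$\Sigma_c$,
returns~$\Sigma_r$, and local actions~$\Sigma_l$. The letters $c$, $r$, and~$l$
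range over these three sets. The \emph{balanced} words are generated by
$w ::= \varepsilon \mid lw \mid cwrw$. A call at position~$i$ of a word and a
return at position~$j>i$ \emph{match} if the infix strictly between them, called
their \emph{nested infix}, is balanced. Matching pairs are disjoint and do not
cross. Moreover, every return after an unmatched call is matched by a call that
also lies after it.

For a position~$i$ of $\alpha=\alpha_0\alpha_1\cdots\in\Sigma^\omega$, let
\[
 i^+=\begin{cases}
  j+1 & \text{if $i$ is a call with matching return $j$,}\\
  i+1 & \text{otherwise.}
 \end{cases}
\]
The \emph{block} of~$i$ is $\alpha_i\cdots\alpha_{i^+-1}$, and the \emph{path}
of~$i$ is $i,i^+,i^{++},\dots$ The positions on the path of~$0$ are the
\emph{main positions}. Since matching pairs do not cross and nested infixes are
balanced, we have:
\begin{description}
\item[(P1)] The path of~$i$ contains every main position $k\ge i$.
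\item[(P2)] If the call~$i$ is matched by~$j$, then $j$ is the first return on
the path of~$i+1$.
\end{description}

A \emph{visibly pushdown system} (VPS) $\sys$ has a finite set~$Q$ of states, an
initial state~$q_I$, a finite stack alphabet~$\Gamma$ with a bottom
marker~$\bot$, and transitions of three kinds. A transition $(q,l,q')$ leaves the
stack unchanged, $(q,c,q',\gamma)$ pushes $\gamma\ne\bot$, and $(q,r,\gamma,q')$
requires the top symbol to be~$\gamma$ and pops it unless $\gamma=\bot$. Runs
start in~$q_I$ with the empty stack~$\bot$. The set $\traces(\sys)$ consists of
the infinite words on which $\sys$ has a run, and $|\sys|=|Q|$.

\subsection{Visibly Linear Dynamic Logic}

Let $\Sigma=2^P$ for a finite set~$P$ of propositions. The formulas of
VLDL~\cite{WZ18} are
\[
 \varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid
 \varphi\vee\varphi \mid \dia{\aut}\varphi \mid [\aut]\varphi ,
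\]
where $p\in P$ and the \emph{guard}~$\aut$ is a VPS equipped with a set of final
states and with a formula~$t(q)$, the \emph{test}, for each state~$q$. Tests
count as subformulas, and the subformula relation is acyclic. We write
$\cl(\varphi)$ for the set of subformulas of~$\varphi$. The size~$|\varphi|$ is
$|\cl(\varphi)|$ plus the total number of states of the guards.

We have $(\alpha,i)\models p$ if $p\in\alpha_i$, and the Boolean connectives have
their usual meaning. We have $(\alpha,i)\models\dia{\aut}\psi$ if, for some
$k\ge i$, the guard~$\aut$ has a run on $\alpha_i\cdots\alpha_{k-1}$ with states
$q_i,\dots,q_k$ such that $q_k$ is final, $(\alpha,m)\models t(q_m)$ for
$i\le m\le k$, and $(\alpha,k)\models\psi$. The formula $[\aut]\psi$ means
$\neg\dia{\aut}\neg\psi$. Expanding it at most triples the size, so we assume
that no boxes occur. Finally,
$\lang(\varphi)=\{\alpha\in\Sigma^\omega\mid(\alpha,0)\models\varphi\}$.

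\subsection{Tree Automata}

A \emph{tree} is a map $\{0,1\}^*\to\Sigma\cup\{\bot\}$, where $0$ stands for
left and $1$ for right. A (Büchi) \emph{tree automaton}~$\taut$ has finitely many
states, an initial state, a set of accepting states, and transitions
$q\xrightarrow{x}(q_0,q_1)$. A run labels the nodes with states so that the root
carries the initial state and each node, with its letter and its two children,
forms a transition. It is accepting if every branch visits accepting states
infinitely often. We write $\lang(\taut)$ for the set of trees with an accepting
run and $|\taut|$ for the number of states. We may allow several initial states,
since they can be replaced by one fresh state that has all their transitions.

\section{Stack Trees}\label{sec:trees}

Write $x(t_0,t_1)$ for the tree with root label~$x$, left subtree~$t_0$, and
right subtree~$t_1$. The \emph{stack tree}~\cite{AM04,Weinert17} of a finite or
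infinite word is defined as follows: $\stree(\varepsilon)$ is labeled~$\bot$
everywhere, and
\begin{align*}
 \stree(cwru)&=c(\stree(ru),\stree(w)) &&\text{if $w$ is balanced,}\\
 \stree(cu)&=c(\stree(\varepsilon),\stree(u)) &&\text{if $c$ is unmatched in $cu$,}\\
 \stree(xu)&=x(\stree(u),\stree(\varepsilon)) &&\text{if $x\in\Sigma_l\cup\Sigma_r$.}
\end{align*}
The nodes not labeled~$\bot$ correspond to the positions of the word.

We describe local conditions on words by a variant of nested word
automata~\cite{AM09}. A \emph{block automaton}
$\baut=(\Lambda,I,\Delta_1,\Delta_2,F)$ has a finite set~$\Lambda$ of states,
subsets $I,F\subseteq\Lambda$, and two transition relations. A run on a
word~$\alpha$ puts a state~$\lambda_i$ before and a state~$\lambda_{i+1}$ after
each letter~$\alpha_i$, such that
\begin{itemize}
\item $(\lambda_i,\alpha_i,\lambda_{i+1})\in\Delta_1$ for each position~$i$ that
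belongs to no matching pair, and
\item $(\lambda_i,\alpha_i,\lambda_{i+1},\lambda_j,\alpha_j,\lambda_{j+1})\in\Delta_2$
for each matching pair $i<j$.
\end{itemize}
A run on an infinite word is accepting if $\lambda_0\in I$ and $\lambda_i\in F$
for infinitely many main positions~$i$. The words with an accepting run
form~$\lang(\baut)$.

\begin{theorem}\label{thm:trees}
From a block automaton~$\baut$ one can construct in polynomial time a tree
automaton with $O(|\Sigma|\,|\Lambda|^2)$ states that recognizes
$\stree(\lang(\baut))$.
\end{theorem}

\begin{proof}
The tree automaton stores a state of~$\baut$ and a \emph{context}
$e\in\Lambda\uplus\{0,1\}$. Inside a nested infix, $e$ is the state in which the
infix must end. Elsewhere, $e$ records whether an unmatched call has been read.
The states are the pairs $(\lambda,e)$, the triples $(r,\lambda,e)$, and a
sink~$z$. The initial states are $I\times\{0\}$, and the accepting states are $z$
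and those in $F\times\{0,1\}$. The transitions are
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{local action} & (\lambda,e)\xrightarrow{l}((\lambda',e),z)
  & \text{if }(\lambda,l,\lambda')\in\Delta_1,\\
\text{unmatched return} & (\lambda,0)\xrightarrow{r}((\lambda',0),z)
  & \text{if }(\lambda,r,\lambda')\in\Delta_1,\\
\text{unmatched call} & (\lambda,e)\xrightarrow{c}(z,(\lambda',1))
  & \text{if }(\lambda,c,\lambda')\in\Delta_1,\ e\in\{0,1\},\\
\text{matched call} & (\lambda,e)\xrightarrow{c}((r,\lambda',e),(\mu,\mu'))
  & \text{if }(\lambda,c,\mu,\mu',r,\lambda')\in\Delta_2,\\
\text{matched return} & (r,\lambda,e)\xrightarrow{r}((\lambda,e),z), &\\
\text{end of infix} & (\lambda,\lambda)\xrightarrow{\bot}(z,z), &\\
\text{sink} & z\xrightarrow{\bot}(z,z). &
\end{array}
\]

Let $(\lambda_i)$ be an accepting run of~$\baut$ on~$\alpha$. If $i$ lies in a
nested infix, let $e_i=\lambda_j$, where $j$ is the return closing the innermost
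such infix. Otherwise let $e_i=1$ if an unmatched call precedes~$i$, and $e_i=0$
if not. Label the node of~$i$ with $(\alpha_i,\lambda_{i+1},e_i)$ if $i$ is a
matched return, and with $(\lambda_i,e_i)$ otherwise. In the subtree of a nested
infix closed at~$j$, label the first $\bot$-node of the leftmost branch with
$(\lambda_j,\lambda_j)$. Label all other nodes with~$z$. Every node then uses the
transition listed for its kind. The branch through the main positions is
accepting, and all other branches end in~$z$.

Conversely, consider an accepting run on an arbitrary tree. We claim that the
subtree at a node with state $(\mu,\mu')\in\Lambda^2$ is $\stree(w)$ for a
balanced word~$w$ on which $\baut$ has a run from~$\mu$ to~$\mu'$. All contexts
in this subtree lie in~$\Lambda$, so $z$ is the only accepting state in it. By
König's lemma, only finitely many of its nodes have a state other than~$z$. The
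claim follows by induction on their number, as the available transitions
correspond to the rules $w::=\varepsilon\mid lw\mid cwrw$.

Now follow the states with context $0$ or~$1$ from the root. They form an
infinite branch. By the claim, this branch and its subtrees spell out words
$u_0,u_1,\dots$, each of which is a single letter or has the form $cwr$ with $w$
balanced. Let $\alpha=u_0u_1\cdots$. Since the context never changes from $1$
to~$0$, no single return comes after a single call in this sequence. Hence the
single calls and returns are unmatched in~$\alpha$, the $u_m$ are the blocks of
the main positions, and the tree is $\stree(\alpha)$. The runs of~$\baut$ on
the~$u_m$ join to a run on~$\alpha$, which is accepting because the branch is.
\qed
\end{proof}

In particular, the one-state block automaton accepting all words shows that
$\stree(\Sigma^\omega)$ is regular.

\section{Reducing VLDL Satisfiability to Tree Automata Emptiness}\label{sec:sat}

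We now prove Weinert's theorem~\cite[Theorem~2]{Weinert17}, with the exponent
made explicit.

\begin{theorem}\label{thm:main}
Given a VLDL formula~$\varphi$ over the fixed alphabet~$\Sigma$, one can
construct in exponential time a tree automaton~$\taut$ with
$\lang(\taut)=\stree(\lang(\varphi))$ and $|\taut|\in 2^{O(|\varphi|^2)}$.
\end{theorem}

Emptiness of Büchi tree automata is decidable in polynomial time~\cite{VW86}. So
the theorem puts VLDL satisfiability in \textsc{ExpTime}, a class for which the
problem is hard~\cite{WZ18}.

The proof has two parts. Lemma~\ref{lem:paths} expresses diamonds by reachability
along paths, and Lemma~\ref{lem:cert} verifies this reachability by local
equations.

Let $Q$ be the disjoint union of the state sets of the guards in~$\varphi$,
together with one \emph{sink} for each subformula $\theta=\dia{\aut}\psi$. We
denote this sink by~$\theta$ as well. If there are no diamonds, let $Q$ consist
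of one isolated state. Thus $1\le|Q|\le|\varphi|$. We use a common stack alphabet
with at least one symbol other than~$\bot$. A set $T\subseteq\cl(\varphi)$
\emph{enables} the following transitions on~$Q$:
\begin{itemize}
\item the transitions of the guards that leave a state~$q$ with $t(q)\in T$;
\item all transitions from~$q$ to $\theta=\dia{\aut}\psi$, provided that $q$ is a
final state of~$\aut$ and $t(q),\psi\in T$;
\item all transitions from a sink to itself.
\end{itemize}
Here ``all'' means for every letter and every admissible stack symbol.

Consider a word $\alpha\in\Sigma^\omega$ and sets
$T_0,T_1,\ldots\subseteq\cl(\varphi)$. For $i\le k$, let $\Run(i,k)$ be the set
of pairs $(q,q')$ such that, starting in~$q$ with the empty stack, one can read
$\alpha_i\cdots\alpha_{k-1}$ and end in~$q'$, using for each~$\alpha_m$ a
transition enabled by~$T_m$. For $k\le\infty$, let
\[
 \Reach(i,k)=\bigcup\{\Run(i,m)\mid m<k,\ m\text{ on the path of }i\},
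 \qquad \Reach(i)=\Reach(i,\infty).
\]
Call a subformula~$\psi$ \emph{correct} if for all~$i$ we have $\psi\in T_i$ if
and only if $(\alpha,i)\models\psi$.

\begin{lemma}\label{lem:paths}
Let $i$ be a position.
\begin{enumerate}
\item[(a)] $\Run(i,k)=\Run(i,i^+)\,\Run(i^+,k)$ for all $k\ge i^+$.
\item[(b)] Let $\theta=\dia{\aut}\psi\in\cl(\varphi)$, and let $q_I^{\aut}$ be
the initial state of~$\aut$. If $\psi$ and the tests of~$\aut$ are correct, then
$(\alpha,i)\models\theta$ if and only if $(q_I^{\aut},\theta)\in\Reach(i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After the block of~$i$ the stack is empty again, unless $i$ is an unmatched
call. In that case every later return is matched by a later call, so the stack
present at~$i^+$ is never inspected.

(b) A run from~$q_I^{\aut}$ stays in~$\aut$ until it enters a sink, which it
never leaves. By the correctness assumption, a run from~$q_I^{\aut}$ at~$i$ can
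enter~$\theta$ while reading~$\alpha_k$ exactly if $k$ witnesses
$(\alpha,i)\models\theta$. Once in~$\theta$, the run can be extended to every
later position, in particular to one on the path of~$i$.
\qed
\end{proof}

By part~(a), we have
\begin{equation}\label{eq:reach}
 \Reach(i,k)=\Id\cup\Run(i,i^+)\,\Reach(i^+,k)\qquad\text{for } i<k\le\infty .
\end{equation}

Besides~$T_i$, we now label each position~$i$ with three relations
$S_i,X_i,Y_i\subseteq Q\times Q$, and we call $i$ a \emph{breakpoint} if
$Y_i=\emptyset$. The relation~$S_i$ is meant to summarize the runs up to the
first return on the path of~$i$. The relation~$X_i$ is meant to be $\Reach(i)$,
and $Y_i$ the part of it witnessed before the next breakpoint.

The labels determine a candidate~$R_i$ for $\Run(i,i^+)$. If $i$ is not a matched
call, let $R_i=\Run(i,i+1)$, which depends only on $\alpha_i$ and~$T_i$. If $i$
is a call matched by~$j$, let $R_i$ consist of the pairs $(q,q')$ such that, for
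some $(s,s')\in S_{i+1}$ and some~$\gamma$, the set~$T_i$ enables
$(q,\alpha_i,s,\gamma)$ and $T_j$ enables $(s',\alpha_j,\gamma,q')$. In this
case, as the nested infix is balanced,
\begin{equation}\label{eq:block}
 S_{i+1}=\Run(i+1,j)\quad\text{implies}\quad R_i=\Run(i,i^+).
\end{equation}

The labeling is a \emph{certificate} for~$\alpha$ if infinitely many main
positions are breakpoints and the following holds at every position~$i$. The
set~$T_i$ agrees with~$\alpha_i$ on the propositions in $\cl(\varphi)$, respects
the Boolean connectives, and contains a subformula $\theta=\dia{\aut}\psi$ if and
only if $(q_I^{\aut},\theta)\in X_i$. Furthermore,
\begin{align}
 S_i&=\begin{cases}\Id&\text{if }\alpha_i\in\Sigma_r,\\
   R_iS_{i^+}&\text{otherwise,}\end{cases}\tag{S}\label{eq:S}\\
 \Id\cup R_iX_{i^+}&=X_i,\tag{X}\label{eq:X}\\
 \Id\cup R_iY_{i^+}&=\begin{cases}X_i&\text{if }Y_i=\emptyset,\\
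   Y_i&\text{otherwise.}\end{cases}\tag{Y}\label{eq:Y}
\end{align}

\begin{lemma}\label{lem:cert}
Every $\alpha\in\Sigma^\omega$ has a certificate, and in every certificate all
subformulas of~$\varphi$ are correct.
\end{lemma}

\begin{proof}
\emph{Existence.} Let $T_i$ be the set of subformulas true at~$i$, and let
$X_i=\Reach(i)$. By Lemma~\ref{lem:paths}(b), the condition on~$T_i$ holds. Let
$S_i=\Run(i,j)$, where $j\ge i$ is the first return on the path of~$i$, and let
$S_i=\emptyset$ if there is none. By (P2) and~\eqref{eq:block}, we have
$R_i=\Run(i,i^+)$ for all~$i$. So \eqref{eq:S} follows from
Lemma~\ref{lem:paths}(a), and \eqref{eq:X} from~\eqref{eq:reach}.

As $k$ grows, $\Reach(i,k)$ increases to the finite set~$X_i$. Hence there are
main positions $0=k_0<k_1<\cdots$ with $\Reach(k_m,k_{m+1})=X_{k_m}$ for all~$m$.
Let $Y_i=\Reach(i,k)$, where $k$ is the least $k_m\ge i$. This relation is empty
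if $i=k$ and contains~$\Id$ otherwise, so the breakpoints are exactly the~$k_m$.
For $k_m\le i<k_{m+1}$ we have $i^+\le k_{m+1}$ by (P1), so \eqref{eq:reach}
gives $\Id\cup R_iY_{i^+}=\Reach(i,k_{m+1})$. This equals $X_i$ if $i=k_m$ and
$Y_i$ otherwise, which is~\eqref{eq:Y}.

\emph{Correctness.} Take any certificate. First, $R_i=\Run(i,i^+)$ for all~$i$,
by induction on the length of the block of~$i$. Only a call~$i$ with a matching
return~$j$ needs an argument. By (P2) and~\eqref{eq:S}, $S_{i+1}$ is the product
of the~$R_m$ over the positions $m<j$ on the path of~$i+1$. Their blocks are
shorter, so this product is $\Run(i+1,j)$ by Lemma~\ref{lem:paths}(a), and
\eqref{eq:block} applies.

Second, $X_i=\Reach(i)$ for all~$i$. Unfolding~\eqref{eq:X} up to a position~$k$
on the path of~$i$ gives
\begin{equation}\label{eq:unfold}
 X_i=\Reach(i,k)\cup\Run(i,k)\,X_k .
\end{equation}
As $k$ can be arbitrarily large, $X_i\supseteq\Reach(i)$. By (P1), the path
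of~$i$ contains infinitely many breakpoints. Let $k<k'$ be two consecutive ones
on it. Unfolding~\eqref{eq:Y} from $k$ to~$k'$ gives
\[
 X_k=\Reach(k,k')\cup\Run(k,k')\,Y_{k'}=\Reach(k,k').
\]
Substituting this into~\eqref{eq:unfold} yields
$X_i=\Reach(i,k')\subseteq\Reach(i)$.

Now every subformula is correct by structural induction. Propositions and Boolean
connectives are immediate, and the case of a diamond is
Lemma~\ref{lem:paths}(b).
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cert}, $\alpha\in\lang(\varphi)$ if and only if $\alpha$ has a
certificate with $\varphi\in T_0$. Write $\lambda_i=(T_i,S_i,X_i,Y_i)$. If $i$ is
not a matched call, the conditions at~$i$ involve only
$(\lambda_i,\alpha_i,\lambda_{i+1})$; let $\Delta_1$ consist of the triples that
satisfy them. For a matching pair $i<j$, the conditions at~$i$ and at~$j$ involve
only $(\lambda_i,\alpha_i,\lambda_{i+1},\lambda_j,\alpha_j,\lambda_{j+1})$; let
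$\Delta_2$ consist of the tuples that satisfy both. Let $I$ contain the labels
with $\varphi\in T$, and $F$ those with $Y=\emptyset$. The accepting runs of this
block automaton are exactly the certificates with $\varphi\in T_0$. It has at
most $2^{|\varphi|+3|\varphi|^2}$ states, and membership in $\Delta_1$
and~$\Delta_2$ can be tested in time polynomial in the description of~$\varphi$.
Theorem~\ref{thm:trees} now provides~$\taut$.
\qed
\end{proof}

This completes the proof of the main theorem. The next result serves only to show
that its bound cannot be improved.

\begin{theorem}\label{thm:lower}
Let $\Sigma$ contain a call, a return, and three local actions. For every
$n\ge1$ there is a formula~$\varphi_n$ of size $2n+O(1)$ such that every tree
automaton recognizing $\stree(\lang(\varphi_n))$ has at least $2^{n^2}$ states.
\end{theorem}

\begin{proof}
Let the letters be $c$, $r$, and $a,b,d$. The guard~$\aut_n$ has an initial
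state~$q_I$, a final state~$q_F$, and states $x$ and~$x'$ for each
$x\in\mathbb{Z}_n$. All its tests are $\top=p\vee\neg p$. For every
$x\in\mathbb{Z}_n$ it has the following transitions:
\begin{itemize}
\item on~$c$, from $q_I$ to~$x$ pushing~$x$, and from $x$ to~$x$ pushing~$\#$;
\item on~$r$, from $x'$ to~$x$ popping~$\#$, and from $x'$ to~$q_F$ popping~$x$;
\item on~$a$, from $x$ to~$x+1$ and from $x'$ to~$x'$;
\item on~$b$, from $x$ to~$x$ and from $x'$ to~$(x+1)'$;
\item on~$d$, from $x$ to~$x$, from $x'$ to~$x'$, and from $0$ to~$0'$.
\end{itemize}
Let $\varphi_n=\neg\dia{\aut_n}\top$. For $0\le x,y<n$, the word
$a^{n-x}b^{n-y}d\,a^xb^y$ leads from each of the $2n$ numbered states to itself,
and its only other effect is to lead from $x$ to~$y'$. For
$U\subseteq\mathbb{Z}_n^2$, let $w_U$ be a concatenation of these words over all
$(x,y)\in U$. Then $\aut_n$ accepts a prefix of
\[
 \alpha_{U,V}=c\,c\,w_U\,r\,w_V\,r\,a^\omega
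\]
if and only if $(x,y)\in U$ and $(y,x)\in V$ for some $x,y$. Hence, with
$\overline W=\{(y,x)\mid(x,y)\notin W\}$, the word $\alpha_{U,\overline W}$
satisfies~$\varphi_n$ if and only if $U\subseteq W$.

The subtree of $\stree(\alpha_{U,V})$ at the node~$11$ is $\stree(w_U)$, and the
rest of the tree does not depend on~$U$. Given a tree automaton for
$\stree(\lang(\varphi_n))$, fix an accepting run on
$\stree(\alpha_{U,\overline U})$ for each~$U$. If the runs for $U$ and~$W$ have
the same state at~$11$, exchanging the subtrees there gives accepting runs on
$\stree(\alpha_{U,\overline W})$ and $\stree(\alpha_{W,\overline U})$, whence
$U=W$. So the $2^{n^2}$ runs have distinct states at this node.
\qed
\end{proof}

\section{Reducing VLDL Model Checking to Tree Automata Emptiness}\label{sec:mc}

Model checking asks whether $\traces(\sys)\subseteq\lang(\varphi)$ for a given
VPS~$\sys$ and formula~$\varphi$. Since a VPS can be viewed as a block automaton,
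the reduction of~\cite[Theorem~3]{Weinert17} needs no further construction on
trees.

\begin{theorem}\label{thm:mc}
Given a VPS~$\sys$ and a VLDL formula~$\varphi$ over the fixed alphabet~$\Sigma$,
one can construct a tree automaton~$\taut$ with $2^{O(|\varphi|^2)}\,|\sys|^2$
states that recognizes $\stree(\traces(\sys)\setminus\lang(\varphi))$. In
particular, $\lang(\taut)=\emptyset$ if and only if
$\traces(\sys)\subseteq\lang(\varphi)$.
\end{theorem}

\begin{proof}
Define a block automaton on the states of~$\sys$, with $I=\{q_I\}$ and all states
in~$F$. Let $\Delta_1$ contain $(q,l,q')$, $(q,c,q')$, and $(q,r,q')$ whenever
$\sys$ has a transition $(q,l,q')$, $(q,c,q',\gamma)$, and $(q,r,\bot,q')$,
respectively. Let $\Delta_2$ contain $(q,c,s,s',r,q')$ whenever $\sys$ has
transitions $(q,c,s,\gamma)$ and $(s',r,\gamma,q')$ with the same~$\gamma$. In a
run of~$\sys$, a matched return reads the symbol pushed by its call, and an
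unmatched return reads~$\bot$. So the accepting runs of the block automaton are
the state sequences of the infinite runs of~$\sys$.

Take its componentwise product with the block automaton for~$\neg\varphi$ from
the proof of Theorem~\ref{thm:main}. As all states of the first factor are
accepting, the product recognizes $\traces(\sys)\cap\lang(\neg\varphi)$. Apply
Theorem~\ref{thm:trees}.
\qed
\end{proof}

Constructing~$\taut$ and testing it for emptiness takes time polynomial in the
description of~$\sys$ and exponential in that of~$\varphi$. This matches the
\textsc{ExpTime}-hardness of the problem~\cite{WZ18}.

\section{Conclusion}

We have translated VLDL into Büchi tree automata by labeling each position with a
set of subformulas and three relations. Sink states allow every run of a guard to
be followed along a single path. As a result, the proof needs neither alternating
automata and their run graphs nor a separate construction for boxes. The number
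of states does not depend on the stack alphabets of the guards or of the system,
and for alphabets as in Theorem~\ref{thm:lower} its exponent has the optimal
order in~$|\varphi|$.

\begin{thebibliography}{99}

\bibitem{AABEIL08}
Alur, R., Arenas, M., Barceló, P., Etessami, K., Immerman, N., Libkin, L.:
First-order and temporal logics for nested words.
Logical Methods in Computer Science 4(4) (2008). Revised version: arXiv:0811.0537

\bibitem{AEM04}
Alur, R., Etessami, K., Madhusudan, P.:
A temporal logic of nested calls and returns. In: TACAS 2004

\bibitem{AM04}
Alur, R., Madhusudan, P.: Visibly pushdown languages. In: STOC 2004

\bibitem{AM09}
Alur, R., Madhusudan, P.: Adding nesting structure to words.
Journal of the ACM 56(3) (2009)

\bibitem{Bozzelli07}
Bozzelli, L.: Alternating automata and a temporal fixpoint calculus for visibly
pushdown languages. In: CONCUR 2007

\bibitem{LLS07}
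Löding, C., Lutz, C., Serre, O.:
Propositional dynamic logic with recursive programs.
Journal of Logic and Algebraic Programming 73, 51--69 (2007)

\bibitem{LMS04}
Löding, C., Madhusudan, P., Serre, O.: Visibly pushdown games. In: FSTTCS 2004

\bibitem{MH84}
Miyano, S., Hayashi, T.: Alternating finite automata on $\omega$-words.
Theoretical Computer Science 32, 321--330 (1984)

\bibitem{OS11}
Okhotin, A., Salomaa, K.:
Descriptional complexity of unambiguous nested word automata.
In: LATA 2011. LNCS, vol.~6638, pp.~414--426

\bibitem{VW86}
Vardi, M.Y., Wolper, P.:
Automata-theoretic techniques for modal logics of programs.
Journal of Computer and System Sciences 32(2), 183--221 (1986)

\bibitem{VW94}
Vardi, M.Y., Wolper, P.: Reasoning about infinite computations.
Information and Computation 115(1), 1--37 (1994)

\bibitem{Weinert17}
Weinert, A.: VLDL satisfiability and model checking via tree automata.
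In: FSTTCS 2017. LIPIcs, vol.~93, pp.~47:1--47:14.
Statements and theorem numbers are cited from arXiv:1708.00699

\bibitem{WZ18}
Weinert, A., Zimmermann, M.: Visibly linear dynamic logic.
Theoretical Computer Science 747 (2018). arXiv:1512.05177

\end{thebibliography}

\end{document}
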